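\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title[Asymptotic normality after a group sequential trial]{A short proof of asymptotic normality after a group sequential trial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Berckmoes, Ivanova and Molenberghs showed that, for a wide class of stopping rules, the standardized sample mean after a group sequential trial tends to the normal law in total variation. We give a short, self-contained proof of their full theorem by comparing the trial with one that is stopped by tossing a coin. The comparison also gives an explicit error bound.
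\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

We work in the model of Berckmoes, Ivanova and Molenberghs \cite{BIM20}. Its ingredients are
\begin{itemize}
\item[-] independent observations $X_1,X_2,\ldots$ with law $N(\mu,\sigma^2)$, where $\mu\in\R$ and $\sigma>0$, and their partial sums $K_m=X_1+\cdots+X_m$,
\item[-] integers $L\geq 1$ and $0<k_1<\cdots<k_{L+1}$,
\item[-] a Borel function $\psi:\R\to[0,1]$ and a shape parameter $\gamma\geq 0$.
\end{itemize}

For every integer $n\geq 1$, the length of the trial is a random variable $N_n$ with values in $\{k_1n,\ldots,k_{L+1}n\}$. For $1\leq i\leq L$, it is required that
\begin{itemize}
\item[-] given $X_1,\ldots,X_{k_in}$, the event $\{N_n=k_in\}$ is independent of the later observations (see also Remark \ref{rem:Indep}),
\item[-] the conditional probability of this event is
\begin{equation}\label{eq:Rule}
\PP[N_n=k_in\mid X_1,\ldots,X_{k_in}]
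=\psi\left(\frac{K_{k_in}}{(k_in)^\gamma}\right)\prod_{j<i}\left(1-\psi\left(\frac{K_{k_jn}}{(k_jn)^\gamma}\right)\right).
\end{equation}
\end{itemize}

In words, a trial that reaches an interim analysis with $m$ observations ends there with probability $\psi(K_m/m^\gamma)$. The best known instance is
\begin{equation}\label{eq:Threshold}
\psi(x)=1_{\{|x|\geq C\}},\qquad C>0,
\end{equation}
which gives the boundaries of Pocock \cite{P77} for $\gamma=1/2$ and those of O'Brien and Fleming \cite{OF79} for $\gamma=0$.

Let $\widehat{\mu}_{N_n}=K_{N_n}/N_n$ be the sample mean. The main theorem of \cite{BIM20} (Theorem 6 there; we use the numbering of the arXiv versions throughout) says that $\sqrt{N_n}(\widehat{\mu}_{N_n}-\mu)/\sigma$ tends to $N(0,1)$ in total variation, provided that $(\gamma,\mu)\neq(1/2,0)$ and that $\psi$ has suitable limits. Particular rules with one interim analysis had been treated in \cite{BM16}. The only proof of the full theorem known to us is the one in \cite{BIM20}. It rests on the joint density of $N_n$ and $K_{N_n}$, which was computed in \cite{BIM18} by means of a multiple Gaussian integral called the normal transform. A recursion for this transform and an induction over the interim analyses then lead to an equation in which one can pass to the limit.

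There is a familiar shortcut when the length of the trial is asymptotically deterministic. Weak convergence then follows from Anscombe's theorem \cite{A52}, and Tarima and Flournoy \cite[section 3.1]{TF21} note that a two-stage statistic is asymptotically normal when the probability of stopping at the first stage tends to $1$. Berckmoes \cite{B16} gives a quantitative form of Anscombe's theorem, with an error term that measures the distance from a deterministic length. These arguments do not cover the theorem of \cite{BIM20}, under whose hypotheses all $L+1$ lengths may keep a positive probability in the limit.

We compare instead with a trial that is stopped, at each interim analysis, with a constant probability $\lambda$. Its length is random but independent of the data, so its standardized mean is exactly $N(0,1)$. The hypotheses on $\psi$ serve only to make $\psi(K_m/m^\gamma)$ close to such a constant. Neither a density nor the joint law of the partial sums has to be computed. The tools are old: splitting according to the value of $N_n$ is also done in \cite{BM16} and \cite{BIM18}, a length independent of the data is the completely random sample size of \cite{MKA14}, and replacing variables one at a time is the usual telescoping argument, here an analytic form of the coupling inequality (see \cite{L92}).

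Section \ref{sec:Prelim} sets up the notation, section \ref{sec:FunIneq} contains the comparison, and section \ref{sec:Main} deduces the theorem in all of its cases. No result from the papers cited above is used. The examples in section \ref{sec:Ex} and the comments in section \ref{sec:Con} are not part of the proof.

\section{Preliminaries}\label{sec:Prelim}

From now on, $\xi$ is a standard normal random variable. For $m\geq 1$, put
\[
Z_m=\frac{K_m-m\mu}{\sigma\sqrt m}\qquad\text{and}\qquad Y_m=\psi(K_m/m^\gamma).
\]
Every $Z_m$ has the law of $\xi$, and the quantity to be studied is $Z_{N_n}=\sqrt{N_n}(\widehat{\mu}_{N_n}-\mu)/\sigma$.

For $y\in[0,1]^L$, define the weights
\[
w_i(y)=y_i\prod_{j<i}(1-y_j)\quad(1\leq i\leq L),\qquad w_{L+1}(y)=\prod_{j\leq L}(1-y_j).
\]
They are nonnegative, their sum telescopes to $1$, and they are affine in each coordinate of $y$ separately.

The two requirements on $N_n$ say that $\PP[N_n=k_in\mid X_1,X_2,\ldots]=w_i(Y_{k_1n},\ldots,Y_{k_Ln})$ for $i\leq L$. As both sides sum to $1$ over $1\leq i\leq L+1$, this also holds for $i=L+1$. Conditioning on the observations therefore gives, for every Borel set $A\subset\R$,
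\begin{equation}\label{eq:Mixture}
\PP[Z_{N_n}\in A]=\sum_{i=1}^{L+1}\E\left[1_A(Z_{k_in})\,w_i(Y_{k_1n},\ldots,Y_{k_Ln})\right].
\end{equation}

\section{A fundamental inequality}\label{sec:FunIneq}

We now bound the effect of replacing the $Y_{k_in}$ in (\ref{eq:Mixture}) by a constant.

\begin{thm}\label{thm:FunIneq}
For every $n\geq 1$, every $\lambda\in[0,1]$ and every Borel set $A\subset\R$,
\begin{equation}\label{eq:FunIneq}
\left|\PP[Z_{N_n}\in A]-\PP[\xi\in A]\right|\leq\sum_{i=1}^L\E\left|Y_{k_in}-\lambda\right|.
\end{equation}
\end{thm}

\begin{proof}
Consider the random function
\[
F(y)=\sum_{i=1}^{L+1}1_A(Z_{k_in})\,w_i(y),\qquad y\in[0,1]^L.
\]
It takes values in $[0,1]$ and is affine in each coordinate, so its slope in each coordinate lies in $[-1,1]$. Changing one coordinate at a time, we get, at every sample point,
\[
\left|F(Y_{k_1n},\ldots,Y_{k_Ln})-F(\lambda,\ldots,\lambda)\right|\leq\sum_{i=1}^L\left|Y_{k_in}-\lambda\right|.
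\]
By (\ref{eq:Mixture}), $F(Y_{k_1n},\ldots,Y_{k_Ln})$ has mean $\PP[Z_{N_n}\in A]$. The mean of $F(\lambda,\ldots,\lambda)$ is $\PP[\xi\in A]$, because its weights are constants with sum $1$ and every $Z_{k_in}$ has the law of $\xi$. Taking expectations gives (\ref{eq:FunIneq}).
\end{proof}

\section{The main result}\label{sec:Main}

We write $d_{TV}(U,V)$ for the total variation distance, that is, the supremum of $|\PP[U\in A]-\PP[V\in A]|$ over Borel sets $A\subset\R$, and $\Phi$ for the distribution function of $\xi$. The cases below are labelled as in \cite{BIM20}. A limit of $\psi$ at a point need not equal the value of $\psi$ there.

\begin{thm}[Berckmoes, Ivanova and Molenberghs]\label{thm:Main}
Assume one of the following:
\begin{itemize}
\item[(A)] $\gamma>1$, and $\lim_{x\to0}\psi(x)$ exists;
\item[(B)] $\gamma=1$, and $\lim_{x\to\mu}\psi(x)$ exists;
\item[(C)] (1) $1/2<\gamma<1$, $\mu\neq0$, and both limits $\lim_{x\to\pm\infty}\psi(x)$ exist;
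\item[] (2) $1/2<\gamma<1$, $\mu=0$, and $\lim_{x\to0}\psi(x)$ exists;
\item[(D)] $\gamma=1/2$, $\mu\neq0$, and both limits $\lim_{x\to\pm\infty}\psi(x)$ exist;
\item[(E)] (1) $0\leq\gamma<1/2$, $\mu\neq0$, and both limits $\lim_{x\to\pm\infty}\psi(x)$ exist;
\item[] (2) $0\leq\gamma<1/2$, $\mu=0$, and both limits $\lim_{x\to\pm\infty}\psi(x)$ exist and are equal.
\end{itemize}
Then, as $n\to\infty$,
\begin{equation}\label{eq:TV}
d_{TV}\left(\xi,\frac{\sqrt{N_n}}{\sigma}\left(\widehat{\mu}_{N_n}-\mu\right)\right)\to0,
\end{equation}
and consequently, uniformly in $x>0$,
\begin{equation}\label{eq:CI}
\PP\left[\widehat{\mu}_{N_n}-\frac{\sigma x}{\sqrt{N_n}}\leq\mu\leq\widehat{\mu}_{N_n}+\frac{\sigma x}{\sqrt{N_n}}\right]\to2\Phi(x)-1.
\end{equation}
\end{thm}

\begin{proof}
The variable $Y_m$ has the law of $\psi(T_m)$, where
\[
T_m=m^{1-\gamma}\left(\mu+\sigma\xi/\sqrt m\right).
\]
Almost surely, $\xi\neq0$ and none of $T_1,T_2,\ldots$ equals $0$ or $\mu$. On this event, as $m\to\infty$,
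\[
\begin{array}{ll}
T_m\to0 & \text{in cases (A) and (C)(2)},\\[2pt]
T_m\to\mu & \text{in case (B)},\\[2pt]
T_m\to\operatorname{sgn}(\mu)\cdot\infty\qquad & \text{in cases (C)(1), (D) and (E)(1)},\\[2pt]
|T_m|\to\infty & \text{in case (E)(2)}.
\end{array}
\]
So in every case $\psi(T_m)$ tends almost surely to a constant $\lambda\in[0,1]$, namely the corresponding limit of $\psi$. By bounded convergence, $\E|Y_m-\lambda|=\E|\psi(T_m)-\lambda|\to0$. The right-hand side of (\ref{eq:FunIneq}), which does not involve $A$, thus tends to $0$. This is (\ref{eq:TV}), and the sets $A=[-x,x]$ give (\ref{eq:CI}).
\end{proof}

The following consequence contains Corollary 9 of \cite{BIM20}.

\begin{cor}
For the rule (\ref{eq:Threshold}), both (\ref{eq:TV}) and (\ref{eq:CI}) hold whenever $(\gamma,\mu)$ is none of $(1/2,0)$, $(1,C)$ and $(1,-C)$.
\end{cor}

\begin{proof}
This $\psi$ is continuous except at $\pm C$, and it tends to $1$ at $\pm\infty$.
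\end{proof}

\begin{rem}\label{rem:Indep}
In \cite{BIM20}, the independence of $\{N_n=k_in\}$ from later observations is stated in words, and we have read it in the usual conditional sense. The property that enters the original argument, in the proof of Lemma 7 of \cite{BIM18}, is that the pair $(1_{\{N_n=m\}},K_m)$ is independent of $K_M-K_m$, where $m=k_in$, $i\leq L$, and $M=k_{L+1}n$. This property already implies (\ref{eq:Mixture}), so our proof needs no more than the original one.

To see this, write $W_i=w_i(Y_{k_1n},\ldots,Y_{k_Ln})$. For $i\leq L$, the $i$th term of (\ref{eq:Mixture}) equals $\PP[N_n=m,Z_m\in A]$ by (\ref{eq:Rule}) alone. Let $g(x)$ be the probability that $(x+K_M-K_m-M\mu)/(\sigma\sqrt M)$ lies in $A$. Using in turn the stated property, (\ref{eq:Rule}), and the fact that $W_i$ is a function of $X_1,\ldots,X_m$, we find
\[
\PP[N_n=m,Z_M\in A]=\E\left[1_{\{N_n=m\}}g(K_m)\right]=\E\left[W_i\,g(K_m)\right]=\E\left[W_i\,1_A(Z_M)\right].
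\]
Subtracting the sum over $i\leq L$ from $\PP[Z_M\in A]$ shows that the last term of (\ref{eq:Mixture}) equals $\PP[N_n=M,Z_M\in A]$.
\end{rem}

\section{Some examples}\label{sec:Ex}

The first example shows that (\ref{eq:FunIneq}) can be asymptotically exact. The second shows that the independence requirement cannot be read as mere unconditional independence of the event $\{N_n=k_in\}$ from the later observations.

\begin{exa}\label{ex:Rate}
Let $\psi$ be given by (\ref{eq:Threshold}), and let $\mu=0$ and $0\leq\gamma\leq1/2$. Then $Y_m=1_{\{|Z_m|\geq a_m\}}$, where $a_m=Cm^{\gamma-1/2}/\sigma$ is nonincreasing in $m$. Put $A_n=\{x:|x|<a_{k_Ln}\}$. Up to null events, a trial that stops at an interim analysis has $Z_{N_n}\notin A_n$, and a trial that runs to the end has $Z_{k_Ln}\in A_n$. Hence $Z_{N_n}\in A_n$ forces both $Z_{k_Ln}$ and $Z_{k_{L+1}n}$ to lie in $A_n$. Together with (\ref{eq:FunIneq}) for $\lambda=1$, this gives
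\begin{equation}\label{eq:TwoSided}
\PP[\xi\in A_n]-\PP[Z_{k_Ln}\in A_n,\ Z_{k_{L+1}n}\in A_n]
\leq d_{TV}(\xi,Z_{N_n})\leq\sum_{i=1}^L\PP[|\xi|<a_{k_in}].
\end{equation}
The pair $(Z_{k_Ln},Z_{k_{L+1}n})$ is standard bivariate normal with correlation $\sqrt{k_L/k_{L+1}}<1$. Its density is therefore bounded, positive, and the same for all $n$.

If $\gamma<1/2$, then $\PP[|\xi|<a_m]\sim\sqrt{2/\pi}\,a_m$, while the subtracted term in (\ref{eq:TwoSided}) is $O(a_{k_Ln}^2)$. So the total variation distance has exact order $n^{\gamma-1/2}$, and for $L=1$ the ratio of the two bounds tends to $1$. This agrees with the slow convergence in case (E)(2) seen in the simulations of \cite{BIM20}.

If $\gamma=1/2$, the lower bound in (\ref{eq:TwoSided}) equals $\PP[Z_{k_Ln}\in A_n,\ Z_{k_{L+1}n}\notin A_n]$, a positive constant, so (\ref{eq:TV}) fails. For one interim analysis halfway through the trial, this failure was shown in Example 10 of \cite{BIM20}.
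\end{exa}

\begin{exa}
Let $\mu=0$, $\sigma=1$, $L=1$, $k_1=1$, $k_2=2$ and $\psi\equiv1/2$. The variables $U=K_n/\sqrt n$ and $V=(K_{2n}-K_n)/\sqrt n$ are independent and standard normal. Put $N_n=n$ if $UV>0$, and $N_n=2n$ otherwise. By symmetry, (\ref{eq:Rule}) holds and the event $\{N_n=n\}$ is unconditionally independent of $(X_{n+1},X_{n+2},\ldots)$, although the rule looks into the future. The law of $Z_{N_n}$ does not depend on $n$, and it is not $N(0,1)$, because
\[
\E\left[Z_{N_n}^2\right]=\E\left[U^2\,1_{\{UV>0\}}\right]+\tfrac12\,\E\left[(U+V)^2\,1_{\{UV<0\}}\right]=1-\frac1\pi.
\]
\end{exa}

\section{Concluding remarks}\label{sec:Con}

The seven cases of Theorem \ref{thm:Main} are instances of one sufficient condition: $\psi(K_m/m^\gamma)$ converges in probability to a constant. Under this condition the stopping decision is asymptotically unrelated to the data, and (\ref{eq:FunIneq}) bounds the effect of the remaining dependence.

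The proof of (\ref{eq:FunIneq}) uses only the identity (\ref{eq:Mixture}) and the fact that the statistics $Z_{k_in}$ share one law. It applies unchanged if the stopping probability at each interim analysis is an arbitrary $[0,1]$-valued Borel function of the data collected so far, and if a different constant $\lambda_i$ is used at each analysis.

\end{document}
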